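# Mean Field for Controlled Imitation Processes over Long Horizons: Extinction and the log N Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes in which $N$ objects change type by copying one another, over horizons $T_N$ that tend to infinity at most polynomially in $N$. On such horizons the controlled mean field ODE can give the wrong optimal value, because types die out. We assume Lipschitz data, a positive loss rate for rare types, and initial counts that grow like positive powers of $N$. We also let the controller favour each type by a free bonus of size at most $\delta$, however small. Nothing is assumed about the attractors of the ODE. For all but countably many $\delta$, we prove that the optimal reward per unit time is $\Phi(T_N/\log N)+o(1)$, where $\Phi$ is continuous on $[0,\infty]$. The same function governs the ODE truncated at level $1/N$, from which we build nearly optimal policies. Without the bonus, convergence can fail. The main tool is a scaling theorem for controlled trajectories near the boundary of the simplex.

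## 1 Introduction

This paper is about the optimal control of a large population over a horizon that grows with the population.

Gast, Gaujal and Le Boudec [1] proved that, over a fixed horizon $T$, the optimal value of a Markov decision process with $N$ interacting objects converges to that of a controlled ODE. They use this to justify ODE models of worms and epidemics. They end by asking for natural conditions under which convergence extends to the average reward.

Their error bound grows exponentially in $T$, so it gives no information beyond a small multiple of $\log N$. This is a real barrier. In a time of order $\log N$, a rare type can invade and a common one can disappear. In the ODE, a type of mass $N^{-2}$ can still recover, so the ODE cannot compare eradicating a worm with living with it.

### Contributions

We treat the question for imitation dynamics, in the joint limit where $N$ and $T_N\le N^{O(1)}$ both tend to infinity. We do not treat the limit $T\to\infty$ at fixed $N$. The dynamics may be multistable or chaotic, and may have heteroclinic networks. Besides assumptions (H1)–(H4) below, we require a bonus of amplitude $\delta>0$ outside a countable set.

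We show that the optimal average reward depends asymptotically only on $T_N/\log N$. We also show that the correct deterministic model is the ODE in which a type is removed when its mass falls to $1/N$ (Theorem 1). This model yields nearly optimal policies (Theorem 2). For linear symmetric competition, with a reward linear in the state and concave in the action, the limit is an explicit piecewise linear control problem (Theorem 3). For $\delta=0$ there may be no limit (Proposition 4).

The main difficulty is the existence of the limit. Different types can be rare on many different scales, and invasions can accumulate in rescaled time. Theorem 5 overcomes this: with arbitrarily little extra control, a long trajectory can be reproduced at every other large logarithmic scale.

### Related Work

Convergence rates over a fixed horizon are known for finite state spaces [2, 3] and for diffusions [4, 5]. Average rewards are studied in [6] through vanishing discount, and in [7] under ergodicity conditions. These results do not describe extinction on the scale $\log N$.

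The closest limit theorems concern the exponents of population sizes in evolutionary models [8, 9, 10]. They allow mutations, which we do not. They have no controller, and they rely on simple resident dynamics between invasions, typically an attracting equilibrium. The defect of ODE models at very small masses was stressed by Mollison [11], and a cutoff at $1/N$ is a familiar heuristic [12].

We borrow from Colonius and Kliemann [13] the idea of enlarging the control range slightly and discarding countably many amplitudes. Their arguments use recurrence on compact sets, whereas our logarithmic state space is unbounded. Quincampoix and Renault [14] prove that deterministic long-run values exist under a nonexpansivity condition, which we do not need.

Associating a deterministic trajectory with each sample path comes from [1]. Tracking a reference trajectory is in the spirit of [15]. Our counterexample uses the oscillating time averages of [16, 17].

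### Structure of the paper

Section 2 defines the model. Section 3 states the results and explains their derivation. Section 4 gives the algorithm and two examples. Section 5 contains the proofs, and Section 6 concludes.

## 2 Notations and Definitions

### 2.1 System with $N$ Objects

Each object has a type in $\mathcal S=\{1,\dots,S\}$. A time slot lasts $1/N$. The occupancy measure $M^N(t)$ is constant on each slot.

In each slot the controller chooses an action $a$ in a compact metric space $\mathcal A$ and a *bonus* $e\in[0,\delta]^S$, where $0\le\delta<1/2$. Two objects are then drawn independently and uniformly. If their types are $i\ne j$, the first takes type $j$ with probability $p_{ij}(M^N,a)+e_j$. This is a model of the kind studied in [1], with intensity $1/N$.

The drift of the $i$th component per unit time is $m_iG_i$, where
$$G_i(m,a,e)=g_i(m,a)+e_i-\langle m,e\rangle,\qquad g_i=\sum_{j\ne i}m_j(p_{ji}-p_{ij}).$$

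Up to a constant change of time, every controlled replicator equation $\dot m_i=m_i(f_i-\langle m,f\rangle)$ with Lipschitz $f$ arises in this way. It suffices to take
$$p_{ij}=\tfrac14+\tfrac12(f_j-f_i).\tag{1}$$

### 2.2 Reward and Policy

Policies may be randomized and may depend on the past. The optimal average reward is
$$V^N_\delta(T)=\sup_\pi\ \mathbb E\,\frac1T\int_0^T r(M^N(t),a(t))\,dt .$$
By dynamic programming, a deterministic policy attains it.

### 2.3 Limiting Systems

The *mean field ODE* is $\dot m_i=m_iG_i(m,a,e)$, with measurable controls. Its optimal average reward from the initial condition $m^0$ is $v_\delta(T)$.

The *truncated ODE* follows the same equation from $M^N(0)$. When a component falls to $1/N$, it is set to zero and the others are renormalized. Its optimal average reward is $v^N_\delta(T)$.

### 2.4 Summary of Assumptions

**(H1) Regularity.** The functions $p_{ij}\in[0,1/2]$ and $r$ are continuous, and Lipschitz in $m$ uniformly in $a$.

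**(H2) Loss rate.** There is $p_0>0$ such that $\sum_{j\ne i}m_jp_{ij}(m,a)\ge p_0$ whenever $m_i\le p_0$.

**(H3) Initial condition.** $M^N(0)\to m^0$. If $m^0_i=0$, then $M^N_i(0)=N^{-z^0_i+o(1)}$ with $0<z^0_i<1$. Otherwise we put $z_i^0=0$.

**(H4) Horizon.** $T_N\to\infty$ and $T_N\le N^q$ for some $q$.

We write $\operatorname{osc}u=\max_i u_i-\min_i u_i$. Constants $C$ depend only on $S$, $p$ and $r$. In Sections 3.2 and 5 we normalize $|r|\le1$.

## 3 Mean Field Convergence

### 3.1 Main Results

**Theorem 1 (Optimal value).** *Assume (H1)–(H3). There is a countable set $\mathcal D$ with the following property. For each $\delta\in(0,1/2)\setminus\mathcal D$ there is a continuous $\Phi_\delta:[0,\infty]\to\mathbb R$ such that, for all horizons satisfying (H4),*
$$V^N_\delta(T_N)=\Phi_\delta\Big(\frac{T_N}{\log N}\Big)+o(1)=v^N_\delta(T_N)+o(1).$$
*Moreover $\Phi_\delta(0)=\lim_{T\to\infty}v_\delta(T)$. The set $\mathcal D$ and the functions $\Phi_\delta$ depend only on $p,r,m^0,z^0$.*

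**Theorem 2 (Nearly optimal policy).** *In the setting of Theorem 1, let $T_N/\log N\to\tau\in[0,\infty]$ and $\varepsilon>0$. If $\delta_0<\delta$ is close enough to $\delta$, Algorithm 1 earns at least $V^N_\delta(T_N)-\varepsilon$ for large $N$.*

*If $\tau=\infty$, the same performance is achieved by tracking a trajectory that, after a time $O(\log N)$, follows a periodic orbit independent of $N$.*

**Theorem 3 (Explicit limit).** *In the setting of Theorem 1, suppose that:*

- *$\mathcal A\subset\mathbb R^S$ is convex;*
- *(1) holds with $f=a-Qm$, where $Q$ is symmetric positive definite;*
- *$r=\langle c,m\rangle+r_0(a)$ with $r_0$ concave.*

*Then for $0<\tau<\infty$, $\Phi_\delta(\tau)$ is the supremum of $\frac1\tau\int_0^\tau r(\nu,a)\,dt$ subject to*
$$\dot z_i=(Q\nu)_i-a_i-e_i+\kappa,\qquad 0\le z_i\le1\quad(i\in J(t)),\qquad z(0)=z^0.\tag{2}$$
*Here $a(t)\in\mathcal A$, $e(t)\in[0,\delta]^S$, $\kappa(t)\in\mathbb R$, and $\nu(t)$ is a probability on $\{i\in J(t):z_i(t)=0\}$. The set $J(t)$ decreases from $\mathcal S$, and $i$ may leave it only when $z_i=1$.*

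**Proposition 4 (The bonus cannot be dropped).** *There is a model satisfying (H1)–(H3), with $S=3$, for which $V^N_0(\frac14\log N)$ does not converge.*

### 3.2 Derivation of Main Results

#### 3.2.1 Runs

For nonempty $J\subset\mathcal S$, let $E_J=\{y\in[0,\infty)^J:\min y=0\}$. A point $y\in E_J$ represents the probability $\mu(y)$ on $J$ proportional to $(e^{-y_i})$. We call $h(y)=\max_iy_i$ its *depth*.

A *$\delta$-run on $J$* is a Lipschitz path $y$ in $E_J$, together with measurable $a(t)\in\mathcal A$ and $u(t)\in\mathbb R^S$, such that
$$\dot y_i=u_i-g_i(\mu(y),a)\quad(i\in J),\qquad \operatorname{osc}u\le\delta .$$
Runs are the solutions of the ODE with support $J$, in logarithmic coordinates. The bonus is $e_i=\max u-u_i$. All amplitudes below are smaller than $1$.

The *record* of a run of duration $T$ is
$$W(t)=\int_0^{t\wedge T}(u-g,\ r,\ 1)\,dt'\in\mathbb R^{S+2},\qquad t\ge0.$$
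It contains the reward, the elapsed time, and the increments of all coordinates, including those that absent types would have had. We compare records in the supremum norm. The record *at scale $s$* is $W(s\,\cdot)/s$.

At almost every time some $i$ has $y_i=\dot y_i=0$. Since $|g_i|\le1/2$, records are therefore $2$-Lipschitz.

#### 3.2.2 Change of Scale

A *pattern* on $J$ is a pair $\sigma=(x,z)$ with $x\in E_F$ and $z\in(0,\infty)^{J\setminus F}$, for some nonempty $F\subset J$. We write $\sigma(s)=(x,sz)\in E_J$.

**Theorem 5 (Scaling).** *Assume (H1). Fix $J$, $0\le\delta<\delta'<1$, $\varepsilon\in(0,1]$ and $B\ge1$.*

*(a) There is a finite set $\Sigma$ of patterns with the following property for all large $s$. Every $\delta$-run on $J$ of duration $s$ and depth at most $Bs$ can be replaced by a $\delta'$-run that has the same endpoints, has a record within $\varepsilon s$, and visits some $\sigma(s)$, $\sigma\in\Sigma$, at least $s/4$ time units from both ends.*

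*(b) Given patterns $\sigma,\sigma'$, there is $s_0$ with the following property for all $s,s'\ge s_0$. For every $\delta$-run from $\sigma(s)$ to $\sigma'(s)$ with duration in $[s/B,Bs]$, there is a $\delta'$-run from $\sigma(s')$ to $\sigma'(s')$ whose record at scale $s'$ is within $\varepsilon$ of the original record at scale $s$.*

We call the visit in (a) a *checkpoint*, the new run in (b) a *copy*, and $\varepsilon$ the *tolerance*. The ratio $s'/s$ is unrestricted.

#### 3.2.3 Histories

A *$\delta$-history* is a succession of $\delta$-runs. Each starts from the endpoint of the previous one, with some positive coordinates deleted. The history is *$(L,\eta)$-admissible* if its depth never exceeds $(1+\eta)L$ and every coordinate is at least $(1-\eta)L$ when it is deleted.

Let $\sigma_0$ be the pattern on $\mathcal S$ with $\mu(x)=m^0$ and with exponents $z^0_i$ outside the support of $m^0$. Let $U_\delta(L,T)$ be the supremum of the average reward over $(L,0)$-admissible $\delta$-histories of duration $T$ from $\sigma_0(L)$. These can always be prolonged, so
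$$|U_\delta(L,T)-U_\delta(L,T')|\le 2|T-T'|/\max(T,T').\tag{3}$$

For $\tau\in[0,\infty]$, let $\Phi^+_\delta(\tau)$ and $\Phi^-_\delta(\tau)$ be the upper and lower limits of $U_\delta(L,T)$ as $L,T\to\infty$ with $T/L\to\tau$.

**Proposition 6.** *Assume (H1)–(H4), and let $L=\log N$ and $0\le\delta_0<\delta<\delta_1$. Both $V^N_\delta(T_N)$ and $v^N_\delta(T_N)$ lie between $U_{\delta_0}(L,T_N)-o(1)$ and $U_{\delta_1}(L,T_N)+o(1)$.*

**Proposition 7.** *Assume (H1) and (H3). If $\delta<\delta'$, then $\Phi^+_\delta\le\Phi^-_{\delta'}$ on $[0,\infty]$.*

#### 3.2.4 Putting Things Together

The map $\delta\mapsto\Phi^+_\delta(\tau)$ is nondecreasing. Let $\mathcal D$ collect its discontinuities for all rational $\tau\ge0$ and for $\tau=\infty$. This set is countable.

Fix $\delta>0$ outside $\mathcal D$. By (3), the map is continuous at $\delta$ for every $\tau$. Proposition 7 then gives $\Phi_\delta^+=\Phi_\delta^-=:\Phi_\delta$, and $\Phi^\pm_{\delta'}(\tau)\to\Phi_\delta(\tau)$ as $\delta'\to\delta$.

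Thus $U_\delta(L,T)\to\Phi_\delta(\tau)$ along every sequence with $L,T\to\infty$ and $T/L\to\tau$. A diagonal argument shows that $\Phi_\delta$ is continuous on $[0,\infty]$. Proposition 6, applied along subsequences on which $T_N/\log N$ converges, gives the two asymptotic formulas.

Finally, for fixed $T$, Grönwall's lemma gives $U_\delta(L,T)\to v_\delta(T)$ as $L\to\infty$. Another diagonal argument identifies $\Phi_\delta(0)$. This proves Theorem 1.

## 4 Applications

### 4.1 Algorithm

Put $L=\log N$ and $\theta=(1+\max_iz^0_i)/2$. Choose $\beta>0$ small compared with $\delta-\delta_0$, and put $\eta=\beta(1-\theta)/3$. Let $\Delta>0$ be a small constant, fixed in Section 5.5.

**Algorithm 1.**

1. *Plan.* Compute a trajectory of the truncated ODE with amplitude $\delta_0$ that is optimal up to $o(1)$. Write it as a history $y$.
2. *Add a margin.* On each maximal interval where $y_i>\theta L$, replace $y_i$ by $\theta L+(1\pm\beta)(y_i-\theta L)$. Use $+$ if the interval ends with the deletion of $i$, and $-$ otherwise. Call the result $y^*$, with controls $a^*,e^*$.
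3. *Track.* A type is *doomed* once $y_i^*$ has exceeded $(1-\eta)L$, and *protected* until then. Let $D_i=-\log M^N_i-y^*_i$. At time $t$, prescribe the action $a^*(t)$, the bonus $e_i^*(t)$ for doomed types, and the bonus
$$e_i^*(t)+\beta+\min\Big\{\beta,\ \frac{D_i-\min_{j\text{ protected}}D_j}{\Delta}\Big\}$$
for protected types. The last term is evaluated at the latest multiple of $\Delta$. In each slot, apply the prescription of a uniformly chosen time in that slot.

### 4.2 Examples

#### 4.2.1 Eradicating a Worm

Let $S=2$, with type 1 infected and $0<m^0_1<1$. The treatment level is $\alpha\in[0,1]$. Use (1) with
$$f_1-f_2=(1-2m_1-2\alpha)/8,\qquad r=-m_1-\alpha,\qquad 0<\delta<1/8 .$$
Theorem 3 applies with $Q=I/8$. The difference $\zeta=z_1-z_2$ satisfies
$$\dot\zeta=(2\nu_1+2\alpha-1)/8+e_2-e_1 .$$
It stays nonnegative, because $\nu_1=1$ when $\zeta<0$.

Without deletion, integration gives an average cost of at least $1/2-4\delta$. This is attained with $\alpha=0$.

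Deletion requires a passage of $\zeta$ from $0$ to $1$. During it $\nu_1=0$ and $\dot\zeta\le\alpha(1/8+\delta)$. It therefore costs at least $8/(1+8\delta)$, which is attained with $\alpha=1$. Hence
$$\Phi_\delta(\tau)=-\min\Big\{\frac12-4\delta,\ \frac{8}{(1+8\delta)\tau}\Big\}.$$
This is continuous in $\delta$, so by monotonicity no $\delta\in(0,1/8)$ is exceptional. The mean field ODE predicts the long-run cost $1/2-4\delta$. The true optimal cost tends to zero when $T_N\gg\log N$.

#### 4.2.2 Cyclic Competition

We prove Proposition 4. Index the types by $\mathbb Z/3$. Take a single action, $\delta=0$, $r=m_1$, and (1) with $f_i=(m_{i-1}-2m_{i+1})/8$. Let $m^0$ be proportional to $(1,1,e^{-D})$, where $D$ is a large constant.

Up to time $\frac14\log N$, Lemma 10(i) below shows that, with probability tending to one, all counts exceed $\sqrt N$ and the accumulated noise in their logarithms is $o(1)$. Count time in units of $8$, and put $\psi=\log(M_1/M_0)$ and $\chi=\log(M_1/M_2)$. In integrated form and up to $o(1)$,
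$$\dot\psi=2-M_0-5M_2,\qquad \dot\chi=-1+4M_0-M_2 .$$

Follow the system from $(\psi,\chi)=(0,D)$ until $\chi$ reaches $0$. While $\chi\ge3$ we have $\dot\psi\ge1/2$, so $M_0\le e^{-\psi}$ has a bounded integral. This stage ends with $\psi$ large. Then $\chi$ reaches $0$ in a bounded time, during which $M_0$ stays small.

Since $\dot\chi\le-1+4M_0$, the integral of $M_2\le e^{-\chi}$ is also bounded. These bounds are uniform in large $D$. So the passage lasts $D+O(1)$ and ends with $\psi=2D+O(1)$.

This is the initial configuration with the indices shifted and $D$ replaced by $2D+O(1)$. The $n$th passage therefore lasts $2^n(D+O(1))$. At the times $2^nD$, the average reward is cyclically within $O(1/D)+o(1)$ of $4/7$, $2/7$ and $1/7$. For large $D$, it follows that $V_0^N(\frac14\log N)$ does not converge. ∎

## 5 Proofs

### 5.1 Elementary Operations on Runs

Suppose two runs are concatenations of pieces with records $W_j$ and $\tilde W_j$, where empty pieces are allowed. Then
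$$\|W-\tilde W\|\le3\Big(\sum_j|W_j(\infty)-\tilde W_j(\infty)|+\max_j\|W_j-\tilde W_j\|\Big).\tag{4}$$
Indeed, at corresponding times in corresponding pieces, both the records and the times differ by at most the bracket. Records are $2$-Lipschitz, which gives (4).

**Lemma 8 (Perturbation).** *Let $y$ be a $\delta$-run with record $W$, and let $\varepsilon$ be small.*

*(i) Let $\tilde y$ be a Lipschitz path in $E_{\tilde J}$ with $\dot{\tilde y}_i=\dot W_i+b_i$ for $i\in\tilde J$. Suppose that $b(t)\in\mathbb R^S$ has $\operatorname{osc}b\le\varepsilon$ and that $\|\mu(\tilde y)-\mu(y)\|\le\varepsilon$. Then $\tilde y$ is a $(\delta+C\varepsilon)$-run. The first $S$ coordinates of the record change by $\int b$, and the reward rate changes by at most $C\varepsilon$.*

*(ii) Let $0<w_i\le(1+y_i(t_0))/4$ and $|d_i|\le\varepsilon w_i$, with $y(t_0)+d\in E_J$. There is a $(\delta+C\varepsilon)$-run that equals $y(t_0)+d$ at time $t_0$ and agrees with $y$ at distance more than $\max w_i$ from $t_0$. Its reward rate differs by at most $C\varepsilon$, and its record by at most $C\varepsilon\max w_i$.*

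*Proof.* For (i), keep $a$ and take $\tilde u=u+b+g(\mu(\tilde y),a)-g(\mu(y),a)$.

For (ii), add $d_i(1-|t-t_0|/w_i)^+$ to $y_i$ and subtract the minimum coordinate. The added function has slope at most $\varepsilon$ and size at most $\varepsilon(1+y_i(t))$, so $\mu$ changes by at most $C\varepsilon$. The subtraction is common to all coordinates and does not affect oscillations. Now apply (i). ∎

By (i), a coordinate that stays very large can be deleted, or inserted with increments $W_i$, at negligible cost in amplitude and reward. We call operation (ii) an *adjustment*.

**Lemma 9 (Margin).** *Let $\beta$ be small, $\eta=\beta(1-\theta)/3$, and $L\to\infty$. Apply step 2 of Algorithm 1 to an $(L,\eta)$-admissible $\delta$-history of initial depth below $\theta L$. The result is a $(\delta+C\beta)$-history whose average reward differs by $o(1)$. A coordinate that exceeds $(1-\eta)L$ then stays above $\theta L$ and is deleted at a level at least $(1+\eta)L$. No other coordinate is deleted.*

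*If the original history starts at $\sigma_0(L)$ and lasts $T$, its average reward is at most $U_{\delta+C\beta}(L,T)+o(1)$.*

*Proof.* Slopes change by at most $2\beta$, and $\mu$ by at most $Ce^{-\theta L}$, so Lemma 8(i) applies. The statements about levels follow from
$$\theta+(1-\beta)(1+\eta-\theta)\le1-\eta,\qquad \theta+(1+\beta)(1-\eta-\theta)\ge1+\eta .$$
For the last claim, delete each coordinate of the new history when it first reaches $L$. ∎

### 5.2 Proof of Theorem 5

We prove (a) and (b) together, by induction on $|J|$. If $|J|=1$, then $E_J$ is a point. So (a) is trivial, and (b) follows by rescaling time in $(a,u)$. Assume both statements for all proper subsets of $J$.

Each operation below raises the amplitude by an arbitrarily small amount. Increases on disjoint time intervals do not add up, and each part of a run undergoes a bounded number of operations. We fix a finite chain of intermediate amplitudes between $\delta$ and $\delta'$ and omit them from the notation.

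**Step 0: a weaker form of (a).** Call a point *$(R,s)$-clean* if each coordinate is at most $R$ or at least $s/R$. It suffices to prove (a) with the checkpoint replaced by a visit, at any time, to an $(R,s)$-clean point, for some fixed $R\ge1$.

To see this, apply the weaker statement to the middle third of the run, and enlarge $R$ accordingly. Put $w_i=1/4$ for the coordinates at most $R$, and $w_i=s/(4R)$ for the others. By an adjustment, round each coordinate down to a multiple of $\varepsilon_1w_i$, with $\varepsilon_1$ small. The depth is at most $(B+1)s$, so only finitely many patterns result.

**Step 1: deep runs.** Call a run *deep* if its depth stays above $s/B$. We prove (a) and (b) for deep runs, for every $B$.

Suppose first that one coordinate $i$ stays above $s/B$. Delete it and apply the induction hypothesis with a small tolerance $\varepsilon_1$. Let $\tilde W$ be the new record. Reinsert $i$ as
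$$\tilde y_i(t)=\tilde y_i(0)+\tilde W_i(t)+ct,$$
choosing $\tilde y_i(0)$ and $c$ to give the required endpoints.

The rescaled records are close and the rescaled duration is bounded below, so $|c|\le CB\varepsilon_1$. For small $\varepsilon_1$, the new coordinate stays above $1/(2B)$ times the scale. Lemma 8(i) gives (b) and the weak form of (a).

In a general deep run, the largest coordinate at any time stays above $s/(2B)$ for the next $s/(4B)$ time units. Applying the previous case to such an interval, followed by Step 0, proves (a).

For (b), insert checkpoints with a small tolerance in consecutive windows of length $s/(16B)$. They cut the run into boundedly many pieces, whose endpoints come from finitely many patterns. Each piece has a duration comparable to $s$ and a coordinate that stays above $s/(4B)$. Copy each piece and use (4).

**Step 2: ladders.** A window of length $s$ is *standard* if the depth stays in $[4s,24s]$ on it. Let $\Sigma_0$ be the finite set given by Step 1 for $B=24$ and tolerance $1$.

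Consider a sequence of runs and scales $\ell_n\to\infty$. Suppose that, after time and depth are divided by $\ell_n$, the depths converge uniformly to a positive function on a compact interval $I$. Suppose also that $I$ contains $|\Sigma_0|+1$ disjoint windows, standard for large $n$, whose lengths are nondecreasing from left to right.

Insert a checkpoint in each window. Two checkpoints have the same pattern, and along a subsequence the two windows and the pattern are fixed. After rescaling the pattern, we obtain deep runs from $\sigma(\ell_n/\lambda)$ to $\sigma(\ell_n)$, where $\lambda\ge1$ is the ratio of the window lengths. Their durations lie between a positive multiple of $\ell_n$ and $2|I|\ell_n$. By Step 1, for *every* large $s$ there is a run from $\sigma(s/\lambda)$ to $\sigma(s)$, with a duration comparable to $s$ and at most $3|I|s$.

By adjusting the starting point, we may replace $\lambda$ by any ratio in $[\lambda(1+\rho),\lambda(1+2\rho)]$, for some $\rho>0$. Every large number is a product of such ratios. Concatenation therefore gives a run from $\sigma(s_1)$ to $\sigma(s_2)$ whenever $s_1$ and $s_2/s_1$ are large. The durations form a geometric sum, so the total is $O(s_2)$, and at most $6|I|s_2$ if $\lambda\ge2$.

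We call this an *outward ladder* at $\sigma$. In the same way, windows of nonincreasing lengths give an *inward ladder*, from $\sigma(s_2)$ to $\sigma(s_1)$.

**Step 3: proof of (a).** Suppose the weak form fails. Then there are runs of durations $s_n\to\infty$ for which no allowed replacement visits an $(n,s_n)$-clean point.

Their minimal depths must tend to infinity. Their maximal depths $H_n$ must be $o(s_n)$, since otherwise Step 1 would apply on a window of length comparable to $s_n$.

We use the usual point selection argument. Put $K_n=(s_n/H_n)^{1/2}$ and start at time $s_n/2$. If the current depth is $\ell$ and some time within distance $K_n\ell$ has depth below $\ell/2$, move there. This process stops after a total displacement of at most $2K_nH_n=o(s_n)$.

Let $\ell_n\to\infty$ be the final depth. Centre time at the final point and rescale by $\ell_n$. Along a subsequence, the depths converge locally uniformly to a $2$-Lipschitz function $h:\mathbb R\to[1/2,\infty)$.

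For $t\in\mathbb R$, let $c(t)$ be the power of $2$ with $c(t)\le h(t)<2c(t)$. The window $[t,t+c(t)/8]$ is standard for large $n$. Every infinite sequence of powers of $2$ that are at least $1/2$ has a nondecreasing subsequence. We apply Step 2 once with times tending to $+\infty$ and once with times tending to $-\infty$. This yields:

- a checkpoint $\sigma^+(\ell_n)$ with an outward ladder;
- an earlier checkpoint $\sigma^-(\ell_n)$ with an inward ladder.

The piece between them is deep. By Step 1 it has a copy at a large *fixed* scale $\ell_*$. Replace the piece by
$$\sigma^-(\ell_n)\longrightarrow\sigma^-(\ell_*)\longrightarrow\sigma^+(\ell_*)\longrightarrow\sigma^+(\ell_n).$$
By (4), all these changes move the record by $O(\ell_n)=o(s_n)$. The new run visits the fixed point $\sigma^-(\ell_*)$, which is clean for large $n$. This contradiction proves (a) for $J$.

**Step 4: proof of (b).** Suppose (b) fails for runs at scales $s_n\to\infty$ and target scales $s_n'\to\infty$. Along a subsequence, the rescaled records converge to some $W$, of duration $\tau>0$, and the rescaled depths converge to a $2$-Lipschitz function $h$. It suffices to construct, for every large $s$, a run from $\sigma(s)$ to $\sigma'(s)$ whose rescaled record is within $\varepsilon/2$ of $W$.

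*Cutting the run.* Fix small numbers $\eta<\varepsilon_1$. Among the components of $\{h>0\}$, retain those that contain $0$ or $\tau$ and those on which $h$ exceeds $\eta$. Let $k$ be their number. If $h$ vanishes at both ends of a retained component, that component has length at least $\eta$. Since the lengths are summable,
$$\eta k\to0\quad\text{as }\eta\to0.\tag{5}$$

Consider an end of a retained component at which $h$ vanishes. Choose $|\Sigma_0|+1$ windows $[t,t+h(t)/8]$ within distance $\eta$ of this end, in the adjacent third of the component. Choose them so that their lengths decrease by a factor of at least $4$ towards the end.

Step 2 provides a checkpoint, which we mark, and a ladder at its pattern. The ladder is outward at a left end and inward at a right end. Between the scales $s_n$ and $s$, it lasts at most $6\eta s$. Inserting all these checkpoints changes the rescaled record by at most $C\eta k$.

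The marks cut the run into $k$ deep pieces and at most $k+1$ *shallow* pieces, of depth at most $4\eta s_n$. If a shallow piece contains an endpoint of the whole run, then $h$ vanishes there, so that endpoint does not depend on the scale.

*Preparing the shallow pieces.* Apply (a), now known for $J$, with tolerance $\varepsilon_1$ on consecutive windows of length $\eta s_n$ in each shallow piece. We may take $B=4$, so the resulting finite set $\Sigma_1$ **does not depend on $\eta$**. The rescaled record changes by at most $C\varepsilon_1\tau$.

These checkpoints cut the shallow pieces into segments of duration at most $4\eta s_n$. Within each piece, group the segments into blocks of $\lfloor\varepsilon_1/\eta\rfloor$ segments, with a possibly shorter last block. There are at most $C(k+1+\tau/\varepsilon_1)$ blocks.

The segment endpoints in a block take at most $|\Sigma_1|+2$ values. Start at the first endpoint, go to its last occurrence, take one more segment, and repeat. This writes the block as closed runs separated by at most $|\Sigma_1|+1$ segments.

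*Changing the scale.* Fix a large $n$, and let $s/s_n$ be large. Build the new run as follows.

- Copy each deep piece at scale $s$, with tolerance $\eta$.
- At the marks, use the ladders to pass between the scales $s$ and $s_n$.
- Keep the shallow pieces at scale $s_n$, but repeat each of their closed runs $\lfloor s/s_n\rfloor$ times.

This is a run from $\sigma(s)$ to $\sigma'(s)$. The final rescaled record of each block changes by at most $C(|\Sigma_1|+1)\eta+o(1)$ as $s\to\infty$. The old and new rescaled records of a block both have norm at most $8\varepsilon_1$.

Match the ladders with empty pieces and apply (4). For large $n$ and then large $s$, the distance to $W$ is at most
$$C\varepsilon_1(1+\tau)+C(|\Sigma_1|+1)\,\eta\,(k+1+\tau/\varepsilon_1).$$
Choose $\varepsilon_1$ first and then $\eta$. By (5), this bound can be made smaller than $\varepsilon/2$. ∎

### 5.3 Proof of Proposition 7

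Take $(L,0)$-admissible $\delta$-histories with $T/L\to\tau$ whose average rewards tend to $\Phi^+_\delta(\tau)$. Let $L',T'\to\infty$ be any other parameters with $T'/L'\to\tau$. Fix small $\varepsilon$ and $\eta$. As before, we omit intermediate amplitudes.

**Case $\tau>0$.** Divide time into windows of length $s=\eta L/16$, and perform three operations.

1. Advance each deletion to the start of its window. For small $\eta$, none lies in the first window.
2. Insert a checkpoint with tolerance $\varepsilon$ in each complete window.
3. Advance each deletion further, to the preceding checkpoint.

The coordinates deleted early stay above $L-6s$ on the intervals concerned, so Lemma 8(i) applies. Discard the part after the last checkpoint.

The history is now a walk on a finite set of patterns that does not depend on $L$ or $T$. Each step consists of a possible deletion followed by a run with duration in $[s/4,4s]$. By Theorem 5(b), every step has a copy at scale $s'=\eta L'/16$, with tolerance $\varepsilon$. Every walk made of these copies is $(L',\eta/2)$-admissible.

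If $\tau<\infty$, copy the whole walk. Its duration and total reward, divided by $L'$, differ from the original ones, divided by $L$, by at most $C(\varepsilon\tau+\eta)$. Lemma 9 and (3) give
$$\Phi^-_{\delta'}(\tau)\ge\Phi^+_\delta(\tau)-C(\varepsilon+\eta/\tau).$$

If $\tau=\infty$, decompose the walk into simple cycles and a simple path. The path has duration $O(L)=o(T)$. So for one fixed history far enough along the sequence, some cycle has average reward at least $\Phi_\delta^+(\infty)-C\varepsilon$. A cycle contains no deletion. Copy the walk up to this cycle, then repeat the copy of the cycle. The prefix lasts $O(L')=o(T')$, so Lemma 9 gives $\Phi^-_{\delta'}(\infty)\ge\Phi^+_\delta(\infty)-C\varepsilon$.

**Case $\tau=0$.** No deletion occurs, and the coordinates with $z_i^0>0$ remain of order $L$. Delete these coordinates at time zero. The initial point is then independent of the scale, and the depth is at most $3T$.

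Insert checkpoints in windows of length $\eta T$, and copy the pieces at scale $\eta T'$. Reinsert the missing coordinates as $z_i^0L'+W_i(t)$. Since $T'=o(L')$, they stay large and no coordinate reaches $L'$. By (3), the loss in average reward is at most $C(\varepsilon+\eta)$.

In each case, let $\varepsilon,\eta\to0$. ∎

### 5.4 Noise in Logarithmic Coordinates

Write $M=M^N$, $L=\log N$, $n_i=NM_i$ and $Y_i=-\log M_i$. Until type $i$ dies out, define $\xi_i$ by
$$Y_i(t)=Y_i(0)-\int_0^tG_i\,dt'-\xi_i(t).\tag{6}$$
For a randomized policy, the integral over a slot is averaged over the randomization in that slot. Note that $|G_i|\le1$.

**Lemma 10.** *Assume (H1), (H2) and (H4), and fix $\gamma\in(0,1)$. There is a sequence $\varepsilon_N\to0$ such that, under every policy, the following hold with probability at least $1-\varepsilon_N$. For all $i$ and all $t,t'\le T_N$ before the extinction of $i$:*

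*(i) $|\xi_i(t)-\xi_i(t')|\le N^{-\gamma/4}(1+|t-t'|)$ if $n_i\ge N^\gamma$ between $t$ and $t'$;*

*(ii) $|\xi_i(t)-\xi_i(t')|\le\varepsilon_N(L+|t-t'|)$.*

*Proof.* For $K\ge2$, let $\xi^K$ be the part of $\xi_i$ accumulated in slots that start with $n_i\ge K$. In one slot, $n_i$ moves by $\pm1$ with probabilities at most $n_i/N$, whose difference is $n_iG_i/N$. So an increment of $\xi^K$ has size at most $C/K$. Its conditional mean and second moment are at most $C/(NK)$ in absolute value.

Freedman's inequality [18] states that a martingale with increments bounded by $b$ and predictable variance at most $v$ has maximal deviation at least $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Hence, on a window of length $t\ge1$,
$$\mathbb P\big(\text{the oscillation of }\xi^K\text{ exceeds }x+Ct/K\big)\le2\exp\Big(-\frac{Kx^2}{C(t+x)}\Big).\tag{7}$$
For (i), take $K=N^\gamma$, $t=1$ and $x=N^{-\gamma/4}/2$, and sum over the at most $N^{q+1}+1$ starting slots.

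For (ii), fix $\varepsilon>0$ and take $t=L$ and $x=\varepsilon L$. If $K$ is a large enough constant, the same union bound shows that $\xi^K$ oscillates by at most $2\varepsilon L$ on all windows, with probability tending to one.

It remains to bound $\xi_i-\xi^K$. By (H2), when $1\le n_i<K$ a jump has probability at least $p_0/N$ per slot, and it is downward with conditional probability at least $p_0/2$. Fewer than $K$ successive downward jumps cause extinction. So the expected number of jumps from these counts is at most $K(2/p_0)^K$, and the expected time spent there is bounded too.

The total variation of $\xi_i-\xi^K$ therefore has bounded expectation, uniformly in $N$ and in the policy. Apply Markov's inequality and let $\varepsilon\to0$ slowly. ∎

### 5.5 Proof of Proposition 6

**Upper bound.** Take a deterministic optimal policy, and work on the event of Lemma 10 with $\gamma=1/2$. After enlarging $\varepsilon_N$,
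$$|\xi_i(t)-\xi_i(t')|\le\varepsilon_N\big(1+Y_i(t')+|t-t'|\big).\tag{8}$$
If $n_i\ge\sqrt N$ between the two times, this follows from (i). Otherwise, follow the path from $t'$ towards $t$ until the count is first below $\sqrt N$. Then (6) and (i) give $L\le C(1+Y_i(t')+|t-t'|)$, and (8) follows from (ii).

On the lifetime of type $i$, define
$$\tilde\xi_i(t)=\inf_{t'}\big\{\xi_i(t')+\varepsilon_N(1+Y_i(t')+|t-t'|)\big\}.$$
This function is $\varepsilon_N$-Lipschitz. By (8), $0\le\tilde\xi_i-\xi_i\le\varepsilon_N(1+Y_i)$.

Let $\tilde Y_i$ be given by (6) with $\tilde\xi_i$ in place of $\xi_i$. Put $y=\tilde Y-\min\tilde Y$ on the surviving types. Then $\|\mu(y)-M\|\le C\varepsilon_N$. So $y$ is a $(\delta+o(1))$-history, and its average reward is within $o(1)$ of that of the sample path.

A surviving type has $Y_i\le L$, with equality just before extinction. Thus $y$ is $(L,o(1))$-admissible. By (H3), an adjustment with $\varepsilon=o(1)$ moves its initial point to $\sigma_0(L)$. Lemma 9 bounds its reward by $U_{\delta_1}(L,T_N)+o(1)$. Taking expectations gives the bound for $V^N_\delta$.

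Trajectories of the truncated ODE are already $(L,o(1))$-admissible, so the same bound holds for $v_\delta^N$.

**Lower bound.** We show that steps 2 and 3 of Algorithm 1 earn, up to $o(1)$, the reward of any $(L,\eta)$-admissible $\delta_0$-history whose initial point represents $M(0)$. Applying this to a nearly optimal history for $U_{\delta_0}$, with its initial point adjusted, gives the bound.

By Lemma 9, the bonuses are at most $\delta_0+C\beta\le\delta$. Work on the event of Lemma 10 with $\gamma=\eta/2$. Let $\omega(t)$ be the oscillation of $D$ over the protected types. Stop if $\omega>1$, or if a surviving doomed type has $Y_i<\theta L/2$.

Before stopping, the most frequent types of $M$ and of $\mu(y^*)$ are protected. Hence $D_i=O(1)$ for all protected types. These types have at least $N^{\eta/2}$ objects, and
$$\|M-\mu(y^*)\|\le C\omega+o(1).$$
For types present in both systems, up to a term common to all types and an error $O(1/N)$,
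$$D_i(t)-D_i(t_0)=-\int_{t_0}^t\big[g_i(M,a^*)-g_i(\mu(y^*),a^*)+e_i-e_i^*\big]dt'-\xi_i(t)+\xi_i(t_0),\tag{9}$$
where $e$ is the prescribed bonus.

Let $t_0$ be a multiple of $\Delta$ with $\omega(t_0)\le\beta\Delta$. On $[t_0,t_0+\Delta]$, (9) and Lemma 10(i) give
$$\omega(t)\le\Big(1-\frac{t-t_0}\Delta\Big)\omega(t_0)+C\Delta\sup_{[t_0,t]}\omega+o(1).$$
Choose $\Delta$ with $C\Delta\le1/4$. Then $\omega\le2\omega(t_0)+o(1)$ on the interval, and $\omega(t_0+\Delta)\le\omega(t_0)/2+o(1)$. Since $\omega(0)=0$, we get $\omega=o(1)$ uniformly up to the stopping time.

Now let $i$ become doomed at time $t_1$. Let $j$ satisfy $y_j^*(T_N)=0$, so that $j$ is always protected. Type $j$ receives an extra bonus of at least $\beta$, and $i$ receives none. By (9) and Lemma 10(ii),
$$D_i(t)-D_j(t)\ge(\beta-o(1))(t-t_1)-o(L).$$
Thus $Y_i\ge y_i^*-o(L)\ge\theta L-o(L)$ while $i$ survives. Since $Y_i\le L$, type $i$ dies out before $y_i^*$ reaches $(1+\eta)L$, hence before its deletion from $y^*$.

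In one slot, $Y_i$ changes by $o(1)$ for a protected type and by at most $\log2$ for a surviving doomed type. So neither stopping condition is ever met. Therefore $M-\mu(y^*)=o(1)$ on $[0,T_N]$, and the average rewards differ by $o(1)$.

For the truncated ODE, apply the prescription at every time. The same proof works with $\xi=0$, because renormalization shifts all the $Y_i$ equally. ∎

### 5.6 Proof of Theorem 2

By Section 5.5, the algorithm earns $v^N_{\delta_0}(T_N)-o(1)$. By Proposition 6, this is at least $\Phi^-_{\delta''}(\tau)-o(1)$ for every $\delta''<\delta_0$. By Section 3.2.4, $\Phi^-_{\delta''}(\tau)\to\Phi_\delta(\tau)$ as $\delta''\uparrow\delta$. This proves the first claim.

For $\tau=\infty$, use the prefix and the cycle of Section 5.3, starting from the amplitude $\delta''$. The cycle gives a closed run at $\sigma(s)$ for every large $s$. If $\sigma(s)$ depends on $s$, the adjustment in Step 2 of Section 5.2, with $\lambda=1$, turns these closed runs into an inward ladder. Each rung is a small adjustment of a copy at a scale no larger than the initial one, so the history remains $(L,\eta)$-admissible.

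After the prefix, descend this ladder to a fixed large scale, which takes time $O(L)$. Then repeat the copy of the cycle at that scale. Adjust the initial point and apply steps 2 and 3 of Algorithm 1. Step 2 leaves the periodic part unchanged. ∎

### 5.7 Proof of Theorem 3

Under the stated assumptions, a history satisfies
$$\dot y_i=(Q\mu(y))_i-a_i-e_i+\kappa$$
with $\kappa$ bounded.

Take nearly optimal histories for $U_\delta(L,\tau L)$ and rescale them by $L$. Along a subsequence, the deletion times converge, $y/L$ converges uniformly to some $z$, and $(\mu(y),a,e,\kappa)$ converges weakly. Since $\mu(y)_i\le e^{-y_i}$, the limit $\nu$ of $\mu(y)$ is carried by the surviving types with $z_i=0$. So the limit satisfies (2). By concavity of $r_0$, its reward is at least $\Phi_\delta(\tau)$.

Conversely, take a solution of (2). Run the ODE from $\sigma_0(L)$ with the controls $(a,e)(t/L)$. On the interval before the first deletion, every rescaled limit $(\tilde z,\tilde\nu)$ satisfies the equation and the support condition in (2), with $\tilde z\ge0$.

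We use the standard monotonicity argument for reflected equations. Put $X(t)=\int_0^t(\nu-\tilde\nu)$. On the surviving types, $z-\tilde z$ equals $QX$ plus a multiple of the constant vector. Hence
$$\frac{d}{dt}\,\frac12\langle X,QX\rangle=\langle\nu-\tilde\nu,\ z-\tilde z\rangle=-\langle\nu,\tilde z\rangle-\langle\tilde\nu,z\rangle\le0 .$$
So $X=0$. Both $z$ and $\tilde z$ have minimum zero, and therefore $\tilde z=z$.

Delete the same types at the same rescaled times, and repeat the argument on each later interval. This produces $(L,o(1))$-admissible $\delta$-histories whose rewards converge to that of the given solution. By Lemma 9, that reward is at most $\Phi^-_{\delta'}(\tau)$ for every $\delta'>\delta$. Let $\delta'\downarrow\delta$. ∎

## 6 Conclusion and Perspectives

For imitation dynamics under (H1)–(H4), with a bonus of generic amplitude, the mean field approach of [1] extends to all polynomial horizons after one correction: a type is removed at mass $1/N$. The optimal average reward then depends on the horizon only through $T/\log N$.

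The proof gives no rate of convergence, and it does not decide whether convergence can fail at some $\delta>0$. Outside Theorem 3, it identifies $\Phi_\delta$ as a limit of deterministic values and gives no closed formula.

Three extensions remain open: mutations, which can restore an extinct type; types with several internal stages, as in SEIR models; and initial counts of order one, where early survival is random.
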